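\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Price of Random Coordinate Ensembles in\\ Online Additive Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhan} proposes to improve projected functional gradient descent (P-FGD) for additive
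quantile regression by updating a few random coefficients at each step and averaging many such
runs. We determine what this ensemble can achieve. Suppose that a run updates at most $S$
coefficients for each of $n$ observations, the quantile function has smoothness $s\ge4/3$, and the
conditional density is $\alpha$-H\"older in the response. Optimized over all truncation schedules
and all step size schedules below a fixed cap, the worst-case squared error of the infinite
ensemble is of exact order
\[
n^{-\frac{2s}{2s+1}}+(nS)^{-\frac{s(1+\alpha)}{s+1+\alpha}}.
\]
Under the original assumptions ($\alpha=0$), infinitely many runs are no better in order than one,
and the minimax rate requires $S\gtrsim n^{1/(2s+1)}$. One coefficient per step is enough if and
only if $\alpha(2s-1)\ge1$. For schedules satisfying a stability condition, we obtain the exact
order for every ensemble size and every $s>(1+\alpha)/2$.
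\end{abstract}

\section{Introduction}
Stochastic gradient descent on a growing set of basis coefficients estimates a conditional mean at
the minimax rate without keeping past observations \citep{zhangsimon,chen}. For the conditional
$\tau$-quantile $q_\tau$, the squared loss is replaced by the pinball loss
$\rho_\tau(u)=u(\tau-\I(u\le0))$ of \citet{koenker}. The online linear model is studied by
\citet{shen} and \citet{wei}, among others. For additive models of smoothness $s$, \citet{zhan}
combines sub-gradient steps with an $\ell_1$ projection and obtains the rate $n^{-2s/(2s+1)}$.

Section 4 of that paper proposes an improvement modelled on random forests \citep{breiman}. Each run
updates only a random subset of its coefficients, and runs on the same data are averaged. The
analysis is said to be similar to that of P-FGD, but no theorem is stated. This leaves the question
\begin{center}
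\textbf{how many coefficients must a run update for the average to be minimax optimal?}
\end{center}
For the squared loss without projection, the answer is one. The recursion is linear, so the mean
over the random subsets is exactly a full gradient iterate. For the pinball loss, each run evaluates
a nonlinear function at its own noisy prediction. This turns part of its noise into a bias shared by
all runs.

That averaging can leave such a bias is known in distributed learning \citep{shamir,volgushev} and
for constant step sizes \citep{dieuleveut}. The closest ideas are those of \citet{woodworth} and
\citet{glasgow}. They bound local SGD from below using piecewise quadratic objectives with unequal
curvatures, and the latter also show that more smoothness reduces the bias. Our asymmetric noise
density is the same device. Their hard examples have fixed dimension, a constant step size and
independent data across runs. Here the runs share their data, and the user controls the injected
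noise through a step size and a dimension that both vary with time. Moreover, the $\ell_1$
projection can itself remove noise. A lower bound has to account for all of these. We know of no
earlier rate for the ensemble that reflects the effect of averaging.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Lower Bound for Arbitrary Schedules:} We bound the risk of every ensemble from below.
The schedules may depend on the horizon, and the step sizes need not be monotone or regular. Under
the assumptions of \citet{zhan}, updating a vanishing fraction of the usual $n^{1/(2s+1)}$
coefficients loses the minimax rate for every $s\ge4/3$.
\item \textbf{Matching Upper Bound:} An explicit horizon-free schedule attains the lower bound, with
no logarithmic loss. The densities need no regularity in the covariates.
\item \textbf{Sharp Threshold:} We find the least number of coordinates that preserves the minimax
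rate. For example, if $s=2$ and $S=1$, the best rate is $n^{-2/3}$ for bounded densities. It reaches
$n^{-4/5}$ exactly at $\alpha=1/3$.
\end{itemize}

\section{Preliminaries and Assumptions}
\subsection{Function Spaces}
Fix $p\ge1$, $\tau\in(0,1)$, $s>1/2$ and $Q>0$. Let $\psi_{2l-1}(x)=\sqrt2\sin(2\pi lx)$,
$\psi_{2l}(x)=\sqrt2\cos(2\pi lx)$ and $\psi_{kj}(\x)=\psi_j(x^{(k)})$ for $\x\in[0,1]^p$. The
class $\mathcal W_p(s,Q)$ consists of the functions
\[
q=\theta_0+\sum_{k=1}^p\sum_{j\ge1}\theta_{kj}\psi_{kj},\qquad
|\theta_0|\le Q,\qquad \max_k\sum_{j\ge1}j^{2s}\theta_{kj}^2\le Q^2 .
\]
We identify an additive function with its coefficient vector. Thus $\|\cdot\|$ denotes both the
Lebesgue $L_2$ norm and the Euclidean norm, and $\|\cdot\|_{\ell_1}$ is the sum of the absolute
coefficients. Fix a radius $R\ge2\sup\{\|q\|_{\ell_1}:q\in\mathcal W_p(s,Q)\}$ and put $B=\sqrt2R$.
Then $\|f\|_{\ell_1}\le R$ implies $\|f\|_\infty\le B$.

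Let $\Pi$ be the Euclidean projection onto the $\ell_1$ ball of radius $R$. It replaces every
coefficient $y$ by $\operatorname{sgn}(y)(|y|-\lambda)_+$, where $\lambda\ge0$ is the smallest
threshold that gives a point of the ball \citep{duchi}.

\subsection{Assumptions}
The observations $(\X_t,Y_t)$ are i.i.d.\ and $q_\tau\in\mathcal W_p(s,Q)$. Fix $\alpha\in[0,1]$.

\begin{assumption}\label{a1}
The density of $\X$ satisfies $C_1\le p_X\le C_2$ on $[0,1]^p$, where $0<C_1\le1\le C_2$.
\end{assumption}
\begin{assumption}\label{a2}
Given $\X=\x$, the response has a density with $0<c_1\le p(y|\x)\le c_2$ for $|y|\le B$.
\end{assumption}
\begin{assumption}\label{a3}
If $\alpha>0$, then $|p(y|\x)-p(y'|\x)|\le L|y-y'|^\alpha$ for $y,y'\in[-B,B]$, where $L>0$. If
$\alpha=0$, nothing more is assumed.
\end{assumption}

Write $\mathcal P_\alpha$ for this class of distributions. The first two assumptions are those of
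\citet{zhan}, so $\mathcal P_0$ is the class studied there. A density cannot be large on all of
$[-B,B]$, and to keep the class nondegenerate we take
\begin{equation}\label{room}
c_1<\min\{c_2,\ \tau_*/(2B)\},\qquad \tau_*=\min(\tau,1-\tau).
\end{equation}
Throughout, constants (including those in $c$, $C$, $\lesssim$ and $\asymp$) depend only on the
parameters introduced in this section.

\section{Ensembles of random coordinate sub-gradient descent}
\subsection{Online Learning}
A \emph{schedule with budget $S$} is a deterministic sequence $(\eta_t,J_t,S_t)_{t\ge1}$ such that
\[
0\le\eta_t\le\bar\eta,\qquad 1\le J_1\le J_2\le\cdots,\qquad 1\le S_t\le\min(S,d_t),\qquad
d_t:=1+pJ_t .
\]
Here $J_t$ and $S_t$ are integers, and $\bar\eta>0$ is a sufficiently small constant. For step sizes
$A/t$, the cap affects only a bounded number of initial steps. Let $\Psi_t(\x)\in\R^{d_t}$ list the
constant $1$ and the $\psi_{kj}(\x)$ with $j\le J_t$. We call $\pi_t=S_t/d_t$ the selection
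probability and $\gamma_t=\pi_t\eta_t$ the effective step size.

\begin{algorithm}[H]
\caption{One run of random coordinate P-FGD}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\widehat q_0=0$.
\FOR{$t=1,2,\dots$}
\STATE Read $(\X_t,Y_t)$ and compute $\xi_t=\tau-\I(Y_t\le\widehat q_{t-1}(\X_t))$.
\STATE Independently of everything else, draw $S_t$ of the $d_t$ coordinates uniformly without
replacement. Let $D_t$ be the diagonal $0$--$1$ matrix that marks them.
\STATE Set $\widetilde q_t=\widehat q_{t-1}+\eta_t\xi_tD_t\Psi_t(\X_t)$ and
$\widehat q_t=\Pi(\widetilde q_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The ensemble $\widehat q_t^{\,K}$ is the average of $K$ runs that use the same data and independent
subsets. The estimator proposed by \citet{zhan} is
$\widehat q_t^{\,\infty}=\E(\widehat q_t\mid\text{data})$. For $1\le K\le\infty$, define
\[
r_t(S,K)=t^{-\frac{2s}{2s+1}}+(tS)^{-\frac{s(1+\alpha)}{s+1+\alpha}}+(tSK)^{-\frac{s}{s+1}},
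\qquad \mu=c_1C_1 .
\]

\begin{theorem}\label{upper}
Let $2s>1+\alpha$. Take $J_t=\lceil r_t(S,K)^{-1/(2s)}\rceil$, $S_t=\min(S,d_t)$ and
$\eta_t=3/\{\mu\pi_t(t+t_*)\}$, where $t_*$ is a sufficiently large constant. Then, for all
$t,S\ge1$ and $1\le K\le\infty$,
\[
\sup_{\mathcal P_\alpha}\E\|\widehat q_t^{\,K}-q_\tau\|^2\le C\,r_t(S,K).
\]
\end{theorem}

\subsection{Lower Bounds}
The next theorem is our main result. Its second part refers to the sequence
\[
U_0=1,\qquad U_t=(1-\mu\gamma_t)U_{t-1}+\eta_t^2S_t,
\]
which is the usual error recursion for one run with the approximation term left out.

\begin{theorem}\label{lower}
There are constants $c,c_0>0$ such that the following hold for all $n,S\ge1$, all $1\le K\le\infty$
and every schedule with budget $S$.
\begin{enumerate}
\item[(a)] Without further conditions,
\[
\sup_{\mathcal P_\alpha}\E\|\widehat q_n^{\,K}-q_\tau\|^2\ge
c\Big[n^{-\frac{2s}{2s+1}}+\min\Big\{(nS)^{-\frac{s(1+\alpha)}{s+1+\alpha}},\
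(nS)^{-\frac{4(1+\alpha)}{7+5\alpha}}\Big\}\Big].
\]
The minimum equals its first entry if $s\ge4(1+\alpha)/(3+5\alpha)$, and in particular if
$s\ge4/3$.
\item[(b)] If the schedule is \emph{stable}, meaning that $J_nU_n\le c_0$, then
\[
\sup_{\mathcal P_\alpha}\E\|\widehat q_n^{\,K}-q_\tau\|^2\ge c\,r_n(S,K).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
Stability says that the noise in one run is too small to fill the $\ell_1$ ball. The schedule of
Theorem \ref{upper} is stable once $n$ exceeds a constant, as we check at the end of its proof.
\end{remark}

\section{The optimal number of coordinates}
Let $\mathcal R(n,S,K)$ be the infimum of
$\sup_{\mathcal P_\alpha}\E\|\widehat q_n^{\,K}-q_\tau\|^2$ over all schedules with budget $S$. The
two theorems immediately give the following.

\begin{corollary}
Let $s\ge4/3$. Uniformly in $n$ and $S$,
\[
\mathcal R(n,S,\infty)\asymp n^{-\frac{2s}{2s+1}}+(nS)^{-\frac{s(1+\alpha)}{s+1+\alpha}} .
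\]
Hence the infinite ensemble can attain the minimax rate if and only if
\[
S\gtrsim n^{\frac{1-\alpha(2s-1)}{(1+\alpha)(2s+1)}} .
\]
If $\alpha=0$, then $\mathcal R(n,S,K)\asymp n^{-2s/(2s+1)}+(nS)^{-s/(s+1)}$ for every
$1\le K\le\infty$.
\end{corollary}

Among stable schedules, the optimal risk for large $n$ has order $r_n(S,K)$ for every $K$ and every
$s>(1+\alpha)/2$. In this class, averaging gives a polynomial gain over a single run when $\alpha>0$
and $S$ is bounded. The minimax rate then requires $KS\gtrsim n^{1/(2s+1)}$ in addition to the
condition on $S$ above.

\section{Conclusion}
The value of the random coordinate ensemble depends on the regularity of the conditional density,
which plays no role in the rate of P-FGD itself. With only upper and lower density bounds, averaging
recovers none of the rate lost by sampling coordinates. With $\alpha(2s-1)\ge1$ and $2s>1+\alpha$,
it recovers all of it. Our lower bounds concern this family of estimators, and $S$ counts sampled
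coordinates rather than running time. For $s<4(1+\alpha)/(3+5\alpha)$, we have not settled whether
an unstable schedule can improve on the bound in Theorem \ref{lower}(b).

\section{Proofs}
Write $q=q_\tau$, $h_t=\widehat q_t-q$ and $\widetilde h_t=\widetilde q_t-q$. Let $\F_t$ be
generated by the data and the subsets up to time $t$. Let $P_t$ be the orthogonal projection of
$L_2$ onto the span of $\Psi_t$, and set
\[
G(h)(\x)=p_X(\x)\{F_{Y|\X=\x}(q(\x)+h(\x))-\tau\}.
\]
Let $\lambda_t$ be the threshold used by $\Pi$ at time $t$. A step of Algorithm \ref{alg} reads
\begin{equation}\label{step}
\widetilde h_t=h_{t-1}-\gamma_tP_tG(h_{t-1})+\zeta_t,\qquad h_t=\widetilde h_t+\varrho_t .
\end{equation}
Here $\zeta_t$ is $\eta_t\xi_tD_t\Psi_t(\X_t)$ minus its mean given $\F_{t-1}$. The vector
$\varrho_t\in\R^{d_t}$ has all entries at most $\lambda_t$ in absolute value. We will often use that
$\tau_*\le|\xi_t|\le1$ and $\|h_t\|_\infty\le2B$.

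\subsection{Proof of Theorem \ref{upper}}
Put $r_t=r_t(S,K)$ and $v_t=d_t/(t\pi_t)=\max\{d_t/t,\ d_t^2/(tS)\}$. Since
$d_t\asymp r_t^{-1/(2s)}$, comparison with each of the three terms of $r_t$ gives
\begin{equation}\label{balance}
\|q-P_tq\|^2+\frac{d_t}{t}+v_t^{1+\alpha}+\frac{v_t}{K}\le Cr_t,\qquad
d_tv_t\le Cr_t^{\frac1{1+\alpha}-\frac1{2s}}\le Ct^{-c}.
\end{equation}
Also, $r_t\ge1/t$, the sequence $t^2r_t$ is nondecreasing, and $\pi_t$ is nonincreasing. As
$d_t\le C\sqrt t$, a large $t_*$ ensures $\eta_t\le\bar\eta$. Finally,
\begin{equation}\label{prod}
\prod_{j=i+1}^t(1-\mu\gamma_j)\le C\{\max(i,1)/t\}^3,\qquad 0\le i\le t .
\end{equation}
As in \citet{polyak}, we split the error into a linear process and a remainder.

\medskip
{\sc The linear process.} Let $\omega(\x)=p_X(\x)p(q(\x)|\x)\in[\mu,c_2C_2]$, and define
\[
z_0=0,\qquad z_t=z_{t-1}-\gamma_tP_t(\omega z_{t-1})+\zeta_t .
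\]
On the range of $P_t$, the map $z\mapsto z-\gamma_tP_t(\omega z)$ has norm at most $1-\mu\gamma_t$.
These ranges increase with $t$. Therefore $z_t=\sum_{i\le t}T_{i,t}\zeta_i$ with deterministic
operators satisfying $\|T_{i,t}\|\le C(i/t)^3$.

\begin{lemma}\label{flat}
For every $k\ge2$ and every $\x$, we have $\E|z_t(\x)|^k\le C(k)\,v_t^{k/2}$.
\end{lemma}
\begin{proof}
We have $z_t(\x)=\sum_i\inner{\zeta_i}{b_i}$, where $b_i=T_{i,t}^*\Psi_t(\x)$ and
$\|b_i\|\le C(i/t)^3\sqrt{d_t}$. Orthonormality and Assumption \ref{a1} give
\[
\E(\inner{\zeta_i}{b_i}^2\mid\F_{i-1})\le C_2\eta_i^2\,\E\|D_ib_i\|^2
=C_2\gamma_i^2\pi_i^{-1}\|b_i\|^2 .
\]
These bounds sum to at most $Cv_t$. Moreover,
\[
|\inner{\zeta_i}{b_i}|\le C\eta_i\sqrt{S_i}\,\|b_i\|\le\frac{Cd_t}{t\sqrt{\pi_t}}\le C\sqrt{v_t}.
\]
The martingale Bernstein inequality of \citet{freedman} now gives
$\Pro(|z_t(\x)|\ge u\sqrt{v_t})\le2\exp\{-cu^2/(1+u)\}$ for $u>0$. Integrating this bound proves the
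lemma.
\end{proof}

Let $\Omega_t=\{\|z_t\|_{\ell_1}\le R/2\}$. Since $\|z_t\|_{\ell_1}\le\sqrt{d_t}\|z_t\|$, Lemma
\ref{flat} with a large $k$ and \eqref{balance} give $\Pro(\Omega_t^c)\le Ct^{-4}$.

\medskip
{\sc The remainder.} Put $y_t=h_t-z_t$ and work on $\Omega_{t-1}\cap\Omega_t$. The point $P_tq+z_t$
lies in the $\ell_1$ ball, so $\Pi$ does not increase the distance to it. Adding the orthogonal part
$q-P_tq$, as in \citet{zhan}, we obtain
\[
\|y_t\|\le\big\|y_{t-1}-\gamma_tP_t\{G(z_{t-1}+y_{t-1})-\omega z_{t-1}\}\big\| .
\]
Both $q+z_{t-1}$ and $q+h_{t-1}$ take values in $[-B,B]$. By Assumptions \ref{a1}--\ref{a3},
\[
G(z_{t-1}+y_{t-1})-G(z_{t-1})=\omega'y_{t-1},\qquad
|G(z_{t-1})-\omega z_{t-1}|\le C|z_{t-1}|^{1+\alpha},
\]
for some function $\omega'$ with values in $[\mu,c_2C_2]$. Expand the square, use
$P_ty_{t-1}=y_{t-1}+q-P_tq$, and apply Young's inequality. For small $\bar\eta$ this gives
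\[
\|y_t\|^2\le(1-\mu\gamma_t)\|y_{t-1}\|^2
+C\gamma_t\Big(\|q-P_tq\|^2+\int|z_{t-1}|^{2+2\alpha}\Big).
\]
Since $\E\|y_t\|^4\le C$, the complement of $\Omega_{t-1}\cap\Omega_t$ contributes at most
$Ct^{-2}\le C\gamma_tr_t$ to $\E\|y_t\|^2$. Lemma \ref{flat} and \eqref{balance} therefore yield
$\E\|y_t\|^2\le(1-\mu\gamma_t)\E\|y_{t-1}\|^2+C\gamma_tr_t$. By \eqref{prod},
\[
\E\|y_t\|^2\le Ct^{-3}+C\sum_{i\le t}(i/t)^3\,r_i/i\le Cr_t .
\]

\medskip
{\sc Averaging the runs.} Let a bar denote the average of $k<\infty$ runs. Given the past and the
current observation, their increments are independent. Hence
$\E\|\bar\zeta_i\|^2\le2\gamma_i^2d_i+2\eta_i^2S_i/k$. The $\bar\zeta_i$ are martingale differences,
so $\E\|\bar z_t\|^2\le C(d_t/t+v_t/k)$. By convexity, $\E\|\bar y_t\|^2\le Cr_t$. The risk of the
average is thus at most $C(r_t+v_t/k)$.

For finite $K$, take $k=K$ and use \eqref{balance}. For $K=\infty$, Jensen's inequality bounds the
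risk by that of $k$ runs with the same schedule, and we let $k\to\infty$. Lastly, \eqref{prod} gives
$U_t\le Cv_t$. So $J_tU_t\le Ct^{-c}$, which justifies Remark \ref{rem}. \hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}
Fix the schedule and $K$, and let
$\eps^2=\sup_{\mathcal P_\alpha}\E\|\widehat q_n^{\,K}-q_\tau\|^2$. We may assume that $\eps$ is
smaller than any constant we need, since otherwise there is nothing to prove. An ensemble has the
same expectation as one run. Therefore, for every distribution in the class,
\begin{equation}\label{bias}
\|\E h_n\|\le\eps .
\end{equation}
We will construct a distribution under which both the noise of a run and the projection push the
intercept downwards. These effects cannot cancel, so \eqref{bias} limits each of them. On the other
hand, learning a high frequency injects noise, which either remains or is removed by the projection.

\medskip
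{\sc The minimax term.} By \eqref{room}, we can fix $\kappa$ with
$c_1<\kappa<\min\{c_2,\tau_*/(2B)\}$. Let $\X$ be uniform. Let $Y-q(\X)$ be independent of $\X$,
with $\tau$-quantile zero and a smooth positive density that equals $\kappa$ on $[-2B,2B]$ and has
Gaussian tails. Its Fisher information is finite, so a shift by $u$ has squared Hellinger distance
at most $Cu^2$. Apply Assouad's lemma \citep[Theorem 2.12]{tsybakov} to the functions
$\sum_{j\le k}\pm Qk^{-s-1/2}\psi_{1j}$ with $k=\lceil Cn^{1/(2s+1)}\rceil$. This gives the standard
bound
\begin{equation}\label{minimax}
\eps^2\ge cn^{-2s/(2s+1)} .
\end{equation}

\medskip
{\sc The hard distribution.} From now on, $\X$ is uniform and
\[
q=Q+\delta\psi_{1J},\qquad \delta=QJ^{-s},\qquad J=\lfloor\{Q/(M\eps)\}^{1/s}\rfloor ,
\]
where $M$ is a large constant chosen in Lemma \ref{active}. Thus $M\eps\le\delta\le2^sM\eps$. The
noise $Y-q(\X)$ is independent of $\X$, has density at most $c_2$, and has distribution function
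\[
\tau+\kappa u+\kappa'|u|^{1+\alpha}\qquad\text{for }|u|\le2B .
\]
For a small constant $\kappa'>0$, such a law exists and gives a member of $\mathcal P_\alpha$. The
map $G$ is now pointwise $c_2$-Lipschitz, and $G(h_t)=\kappa h_t+\kappa'|h_t|^{1+\alpha}$.

Let $\beta_t$ and $\widetilde\beta_t$ be the intercepts of $\widehat q_t$ and $\widetilde q_t$, and
put $\Phi_t=\int|h_t|^{1+\alpha}$. By Jensen's inequality and boundedness,
\begin{equation}\label{phi}
|\beta_t-Q|\le\|h_t\|_{L_1}\le\Phi_t^{1/(1+\alpha)},\qquad \|h_t\|^2\le C\Phi_t,\qquad \Phi_t\le C .
\end{equation}

\medskip
{\sc Drift of the intercept.} Define
\[
\chi(y)=\begin{cases}Q/8,&y\le0,\\ Q/8+2y^2/Q,&0\le y\le Q/4,\\ y,&y\ge Q/4.\end{cases}
\]
This function is convex, $\chi(y)\ge y$, and $\chi'$ is $(4/Q)$-Lipschitz. Soft-thresholding does not
increase it, so $\ell_t:=\chi(\widetilde\beta_t)-\chi(\beta_t)\ge0$.

\begin{lemma}\label{drift}
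With $w_t=\prod_{i=t+1}^n(1-\kappa\gamma_i)$, we have
\[
w_0+\sum_{t=1}^nw_t\,(\gamma_t\E\Phi_{t-1}+\E\ell_t)\le C\eps .
\]
\end{lemma}
\begin{proof}
Condition on $\F_{t-1}$ and put $y=\beta_{t-1}$. The increment $\widetilde\beta_t-y$ is bounded by
$\eta_t$ in absolute value. Its mean is $\gamma_t\{\kappa(Q-y)-\kappa'\Phi_{t-1}\}$, and its second
moment is at most $\gamma_t\eta_t$. We claim that
\begin{equation}\label{one}
\E\{Q-\chi(\widetilde\beta_t)\mid\F_{t-1}\}-(1-\kappa\gamma_t)\{Q-\chi(y)\}\ge c\gamma_t\Phi_{t-1}.
\end{equation}
If $y\ge Q/2$ and $\bar\eta\le Q/4$, the step stays in the linear part of $\chi$, and the left side
equals $\kappa'\gamma_t\Phi_{t-1}$. If $y<Q/2$, Taylor's formula bounds the left side from below by
\[
\gamma_t\Big[\kappa\int_y^Q\{\chi'(v)-\chi'(y)\}\,dv+\kappa'\chi'(y)\Phi_{t-1}-2\eta_t/Q\Big].
\]
The first two terms are nonnegative. For $y\le Q/8$, the first is at least $3\kappa Q/8$. For
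$Q/8<y<Q/2$, the second is at least $\kappa'(Q/2)^{1+\alpha}/2$, by \eqref{phi}. So the bracket
exceeds a positive constant when $\bar\eta$ is small. Since $\Phi_{t-1}\le C$, this proves
\eqref{one}.

Now use $Q-\chi(\beta_t)=Q-\chi(\widetilde\beta_t)+\ell_t$ and iterate from
$Q-\chi(\beta_0)=7Q/8$. The lemma follows because $Q-\E\chi(\beta_n)\le Q-\E\beta_n\le\eps$ by
\eqref{bias}.
\end{proof}

{\sc The final part of the stream.} Let $g\in(0,1/2]$ be a small constant, chosen in Lemma
\ref{noise} in terms of $p,\tau,c_2$ only, and take $\bar\eta\le g$. Since $w_0\le C\eps$, we have
$\sum_{t\le n}\gamma_t>10g$. Going backwards from $n$, we can therefore cut off five consecutive
blocks of times, on each of which $\sum\gamma_t\in[g,2g]$. On these blocks $w_t\ge c$.

Number the blocks in time order. In each of the first, third and fifth blocks, choose a time $t$
that minimizes $\E\Phi_{t-1}$. Call the resulting values of $t-1$ respectively $t_0,t_1,t_2$. Lemma
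\ref{drift} gives
\begin{equation}\label{good}
\sum_{t_0<t\le n}(\gamma_t\E\Phi_{t-1}+\E\ell_t)\le C\eps,\qquad
\E\Phi_{t_i}\le C\eps\quad(i=0,1,2).
\end{equation}
The sum of the $\gamma_t$ is at least $g$ on each of $(t_0,t_1]$ and $(t_1,t_2]$, and at most $10g$
on $(t_0,n]$. Define
\[
\sigma=\inf\{t\ge t_0:\beta_t<Q/2\},\qquad \Lambda=\sum_{t_0<t\le n\wedge\sigma}\lambda_t .
\]

\begin{lemma}\label{stop}
We have $\E\Lambda\le C\eps$ and $\Pro(\sigma\le n)\le C\eps$.
\end{lemma}
\begin{proof}
A gradient step moves each coefficient by at most $\sqrt2\eta_t$. Thresholding at that level returns
to the ball, so $\lambda_t\le\sqrt2\eta_t$. Take $\bar\eta\le Q/12$. For $t_0<t\le\sigma$, both
$\widetilde\beta_t$ and $\beta_t$ are then at least $Q/4$. Hence $\ell_t=\lambda_t$, and
\eqref{good} gives the first claim.

By \eqref{phi}, $\Pro(\beta_t<3Q/4)\le C\E\Phi_t$ for every $t$. In particular,
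$\Pro(\beta_{t_0}<3Q/4)\le C\eps$. Suppose that $\beta_{t_0}\ge3Q/4$ and $\sigma\le n$. Following
the intercept from its last visit to $[3Q/4,\infty)$ before $\sigma$, we find
\[
Q/4\le\bar\eta+\Lambda+\sum_{t_0<t\le n}|\widetilde\beta_t-\beta_{t-1}|\,\I(\beta_{t-1}<3Q/4).
\]
The last sum has expectation at most $C\sum_{t_0<t\le n}\gamma_t\E\Phi_{t-1}\le C\eps$. Markov's
inequality completes the proof.
\end{proof}

Combining this lemma with \eqref{phi}, \eqref{good} and the Cauchy--Schwarz inequality gives
\begin{equation}\label{root}
\sum_{t_0<t\le n}\gamma_t\E\|h_{t-1}\|\le C\sqrt\eps,\qquad
\E\|h_{t_i\wedge\sigma}\|\le C\sqrt\eps\quad(i=0,1,2).
\end{equation}
None of the constants obtained so far depends on $M$.

\begin{lemma}\label{active}
If $M$ is a sufficiently large constant, then $J_t\ge J$ for all $t>t_0$.
\end{lemma}
\begin{proof}
Otherwise the coefficient of $\psi_{1J}$ in $\widehat q_{t_0}$ is zero. Put
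$a_t=\E\inner{h_{t\wedge\sigma}}{\psi_{1J}}$, so that $a_{t_0}=-\delta$. By \eqref{step},
\[
\big|a_t-\{1-\kappa\gamma_t\I(J_t\ge J)\}a_{t-1}\big|
\le C\gamma_t\{\E\Phi_{t-1}+\Pro(\sigma\le n)\}+\E\{\lambda_t\I(t\le\sigma)\}.
\]
The right sides sum to at most $C\eps$ over $(t_0,n]$. Hence $|a_n|\ge c\delta-C\eps$. But
\eqref{bias} and Lemma \ref{stop} give $|a_n|\le C\eps$. This contradicts $\delta\ge M\eps$ when $M$
is large.
\end{proof}

We now fix $M$, so that $J\asymp\eps^{-1/s}$. If $S>g^2J$, then \eqref{minimax} gives
\begin{equation}\label{strong}
nS\ge c\,\eps^{-2-2/s},\qquad\text{that is,}\qquad \eps^2\ge c(nS)^{-s/(s+1)} .
\end{equation}
Together, \eqref{minimax} and \eqref{strong} imply both parts of the theorem. We may therefore
assume that $S\le g^2J$, and so $\pi_t\le g^2$ for $t>t_0$. For $t_1\le t\le n$, the Cauchy--Schwarz
inequality bounds the injected noise from below:
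\begin{equation}\label{V}
V_t:=\sum_{t_0<i\le t}\eta_i^2S_i=\sum_{t_0<i\le t}\frac{\gamma_i^2d_i^2}{S_i}
\ge\frac{g^2J^2}{nS}\ge\frac{c\,\eps^{-2/s}}{nS}.
\end{equation}

\medskip
{\sc Noise that is not projected away.} Let $\mathcal A_t$ be the event that $\lambda_i>0$ for some
$i\in(t_0,t]$. If $\lambda_i>0$, then $\|\widehat q_i\|_{\ell_1}=R$, while
$\|P_iq\|_{\ell_1}\le R/2$. Thus
\begin{equation}\label{boundary}
\mathcal A_t\subset\Big\{\max_{t_0<i\le t}\|h_i\|\ge R/(2\sqrt{d_t})\Big\}.
\end{equation}

\begin{lemma}\label{noise}
There is a constant $p_0>0$ such that, if $t_1\le t\le n$ and $\Pro(\mathcal A_t)\le p_0$, then
$\E\|h_t\|_{L_1}\ge c\sqrt{V_t}$.
\end{lemma}
\begin{proof}
Continue the run from time $t_0$ without projection, using the same data and subsets. Denote its
error and scalar sub-gradient by $h_i'$ and $\xi_i'$. Then $h_t'=h_t$ outside $\mathcal A_t$. Define
the $\F_{t_0}$-measurable sequence
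\[
f_{t_0}=h_{t_0},\qquad f_i=f_{i-1}-\gamma_iP_iG(f_{i-1}).
\]
Put $\Delta_i=\eta_i\xi_i'(D_i-\pi_iI)\Psi_i(\X_i)$, $Z_i=\sum_{t_0<j\le i}\Delta_j$ and
$e_i=h_i'-f_i-Z_i$. The $\Delta_i$ are martingale differences, and $\E\|Z_i\|^2\le V_t$ for
$i\le t$.

First we bound $e_i$. It equals $-\sum_{t_0<j\le i}\gamma_jP_j\{G(h'_{j-1})-G(f_{j-1})\}$ plus the
martingale obtained by centering the terms $\gamma_j\xi_j'\Psi_j(\X_j)$. That martingale has second
moment at most $\sum_j\gamma_j^2d_j\le g^2V_t$. Hence
$H=\max_{t_0\le i\le t}(\E\|e_i\|^2)^{1/2}$ satisfies
$H\le g\sqrt{V_t}+10gc_2(\sqrt{V_t}+H)$. If $20gc_2\le1$, then
\begin{equation}\label{H}
H\le2g(1+10c_2)\sqrt{V_t}.
\end{equation}

Next fix $\x$. Pairing sines and cosines gives $\|\Psi_i(\x)\|^2\ge d_i/(p+1)$. By orthonormality,
\[
\E\{\Delta_i(\x)^2\mid\F_{i-1}\}\ge\tau_*^2\eta_i^2\pi_i(1-\pi_i)\|\Psi_i(\x)\|^2
\ge c\,\eta_i^2S_i .
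\]
Given $\X_i$, the quantity $\Psi_i(\x)^\top(D_i-\pi_iI)\Psi_i(\X_i)$ is a centered sum of $S_i$
numbers in $[-2,2]$ drawn without replacement. Hoeffding's inequality holds for such sums
\citep{hoeffding}, and gives $\E\{\Delta_i(\x)^4\mid\F_{i-1}\}\le C\eta_i^4S_i^2$. By the
inequalities of Burkholder and Minkowski, $\E\{Z_t(\x)^4\mid\F_{t_0}\}\le CV_t^2$.

Consequently, given $\F_{t_0}$, the variable $f_t(\x)+Z_t(\x)$ has second moment at least
$f_t(\x)^2+cV_t$ and fourth moment at most $C\{f_t(\x)^2+V_t\}^2$. The Paley--Zygmund inequality
gives
\[
\Pro\big(|f_t(\x)+Z_t(\x)|\ge c_3\sqrt{V_t}\big)\ge c_3,
\]
where $c_3>0$ depends only on $p$ and $\tau$. By \eqref{H}, we can choose $g$ so small that the set
$\{|e_t|\ge c_3\sqrt{V_t}/2\}$ has measure at most $c_3/4$ under $\Pro\otimes d\x$. Take
$p_0=c_3/4$. Then $|h_t|\ge c_3\sqrt{V_t}/2$ on a set of measure at least $c_3/2$.
\end{proof}

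If $\Pro(\mathcal A_{t_1})\le p_0$, then this lemma, \eqref{phi} and \eqref{good} give
$V_{t_1}\le C\eps^{2/(1+\alpha)}$. In view of \eqref{V}, we have shown that
\begin{equation}\label{target}
\Pro(\mathcal A_{t_1})\le p_0\quad\Longrightarrow\quad
\eps^2\ge c\,(nS)^{-\frac{s(1+\alpha)}{s+1+\alpha}} .
\end{equation}

\medskip
{\sc Part (a) in small dimension.} Suppose that $d_{t_1}\le c_4/\eps$, where $c_4\le1$ is a small
constant. Consider the martingale $N_t=\sum_{t_0<i\le t\wedge\sigma}\zeta_i$. By \eqref{step}, for
$t_0\le t\le t_1$,
\[
\|h_{t\wedge\sigma}-N_t\|\le\Theta:=\|h_{t_0}\|+c_2\sum_{t_0<i\le n}\gamma_i\|h_{i-1}\|
+\sqrt{d_{t_1}}\,\Lambda .
\]
Lemma \ref{stop} and \eqref{root} give $\E\Theta\le C\sqrt\eps$, and then
$\E\|N_{t_1}\|\le C\sqrt\eps$. Apply Doob's inequality to $\|N_t\|$ and Markov's inequality to
$\Theta$. By \eqref{boundary},
\[
\Pro(\mathcal A_{t_1})\le\Pro(\sigma\le n)+C\sqrt{d_{t_1}\eps}\le C\eps+C\sqrt{c_4}\le p_0
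\]
for a suitable $c_4$. So \eqref{target} applies.

\medskip
{\sc Part (a) in large dimension.} Suppose now that $d_{t_1}>c_4/\eps$. The projection may act
often, and we use a discrete form of Tanaka's formula to compare the injected noise with $\Lambda$.
Put $m=\lfloor c_4/(8p\eps)\rfloor$. Then $m\asymp1/\eps$, and $J_t\ge4m$ for $t\ge t_1$.

Let $\mathsf F$ integrate out $x^{(2)},\dots,x^{(p)}$ and then multiply frequency $l$ of $x^{(1)}$
by $(1-l/(2m))_+$. The second operation is convolution with a Fej\'er kernel. So $\mathsf F$ is a
contraction on both $L_1$ and $L_2$, and $\mathsf FP_t=\mathsf F$ for $t\ge t_1$. For $u>0$, define
\[
\varphi(y)=\sqrt{u^2+y^2},\qquad \Xi(h)=\int\varphi(\mathsf Fh).
\]
Then $u\le\Xi(h)\le u+\|h\|$, $|\varphi'|\le1$, and
\begin{equation}\label{convex}
\varphi(y+z)-\varphi(y)-\varphi'(y)z\ge c\,\I(|y|\le u)\frac{z^2}{u+|z|}.
\end{equation}
Indeed, $\varphi''\ge c/u$ on $[-2u,2u]$. This covers $|y|,|z|\le u$, and convexity covers the
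remaining cases.

For $t>t_1$, the increment $W_t=\mathsf F(\widetilde h_t-h_{t-1})$ has conditional mean
$-\gamma_t\mathsf FG(h_{t-1})$. At every point it satisfies
\[
|W_t|\le C\eta_tm,\qquad \E(W_t^2\mid\F_{t-1})\ge c\,\eta_t^2\pi_tm .
\]
The second bound follows from $|\xi_t|\ge\tau_*$ and orthonormality, because the first $m$
sine--cosine pairs have multipliers at least $1/2$. The projection changes $\Xi$ by at most
$\|\mathsf F\varrho_t\|\le C\sqrt m\,\lambda_t$.

Apply \eqref{convex} with $y=\mathsf Fh_{t-1}$ and $z=W_t$. Integrate, sum over
$t_1<t\le t_2\wedge\sigma$, and take expectations. By \eqref{root} and Lemma \ref{stop},
\begin{equation}\label{tanaka}
\sum_{t_1<t\le t_2}\frac{\eta_t^2\pi_tm}{u+\eta_tm}\,\nu_t
\le C\Big(\E\|h_{t_2\wedge\sigma}\|+\sum_{t_1<t\le t_2}\gamma_t\E\|h_{t-1}\|+\sqrt m\,\E\Lambda\Big)
\le C\sqrt\eps,
\end{equation}
where
\[
\nu_t=\E\Big\{\I(t\le\sigma)\int\I(|\mathsf Fh_{t-1}|\le u)\Big\}
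\ge1-C\eps-u^{-1}(\E\Phi_{t-1})^{1/(1+\alpha)} .
\]
By \eqref{good}, there is a set $\mathcal T\subset(t_1,t_2]$ with
$\sum_{t\in\mathcal T}\gamma_t\ge g/2$ on which $\E\Phi_{t-1}\le C\eps$. Take $u$ to be a large
constant times $\eps^{1/(1+\alpha)}$, so that $\nu_t\ge1/2$ on $\mathcal T$. Since
$\eta_t^2\pi_t=\gamma_t^2d_t/S_t\ge\gamma_t^2m/S$, inequality \eqref{tanaka} implies
\[
\sum_{t\in\mathcal T}\min\Big\{\frac{\gamma_t^2m^2}{Su},\ \gamma_t\Big\}\le C\sqrt\eps .
\]
For small $\eps$, the times at which the minimum equals $\gamma_t$ have $\sum\gamma_t\le g/4$. The
other times in $\mathcal T$ then have $\sum\gamma_t\ge g/4$, and hence
$\sum\gamma_t^2\ge g^2/(16n)$. It follows that $m^2/(nSu)\le C\sqrt\eps$. Substituting for $m$ and
$u$ gives
\[
nS\ge c\,\eps^{-\frac52-\frac1{1+\alpha}},\qquad\text{that is,}\qquad
\eps^2\ge c\,(nS)^{-\frac{4(1+\alpha)}{7+5\alpha}} .
\]
Together with the previous case and \eqref{minimax}, this proves (a).

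\medskip
{\sc Part (b).} The definition of $U_t$ gives $U_n\ge c(U_{t_0}+V_n)$. If $\delta^2>U_n$, then
$\eps^2\ge cV_n$, and \eqref{V} yields \eqref{strong}. So assume that $\delta^2\le U_n$.

Since $P_tq$ lies in the ball, $\|h_t\|\le\|\widetilde h_t\|$. Expanding the square and using
$\inner{h_{t-1}}{G(h_{t-1})}\ge c_1\|h_{t-1}\|^2$, we get
\[
\E(\|h_t\|^2\mid\F_{t-1})\le(1-\mu\gamma_t)\|h_{t-1}\|^2+C\gamma_t\delta^2\,\I(J_t<J)+\eta_t^2S_t .
\]
Therefore $\E\|h_{t_0}\|^2\le C(U_{t_0}+\delta^2)\le CU_n$. By Lemma \ref{active}, the process
$\|h_t\|^2+V_n-V_t$ is a nonnegative supermartingale for $t_0\le t\le n$, where $V_t$ is the sum in
\eqref{V}. The maximal inequality and \eqref{boundary} give
\[
\Pro(\mathcal A_{t_1})\le\Pro(\mathcal A_n)\le Cd_nU_n\le p_0
\]
if $c_0$ is small. Thus \eqref{target} supplies the second term of $r_n(S,K)$.

For the third term, let $K<\infty$. The runs are independent given the data, so
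\[
\eps^2\ge\frac1K\E\|h_n\|^2+\Big(1-\frac1K\Big)\E\big\|\E(h_n\mid\text{data})\big\|^2
\ge\frac{cV_n}{K}\ge\frac{c\,\eps^{-2/s}}{nSK},
\]
by Lemma \ref{noise} and \eqref{V}. Hence $\eps^2\ge c(nSK)^{-s/(s+1)}$. Together with
\eqref{minimax}, this proves (b). \hfill$\Box$

\begin{thebibliography}{99}
\bibitem[Breiman(2001)]{breiman}
Breiman, L. (2001). Random forests. \emph{Machine Learning}, 45:5--32.

\bibitem[Chen and Klusowski(2024)]{chen}
Chen, X. and Klusowski, J. M. (2024). Stochastic gradient descent for nonparametric additive
regression. arXiv:2401.00691.

\bibitem[Dieuleveut et~al.(2020)]{dieuleveut}
Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size
stochastic gradient descent and Markov chains. \emph{Annals of Statistics}, 48:1348--1382.

\bibitem[Duchi et~al.(2008)]{duchi}
Duchi, J., Shalev-Shwartz, S., Singer, Y., and Chandra, T. (2008). Efficient projections onto the
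$\ell_1$-ball for learning in high dimensions. In \emph{ICML}.

\bibitem[Freedman(1975)]{freedman}
Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability},
3:100--118.

\bibitem[Glasgow et~al.(2022)]{glasgow}
Glasgow, M., Yuan, H., and Ma, T. (2022). Sharp bounds for federated averaging (local SGD) and
continuous perspective. In \emph{AISTATS}.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Koenker and Bassett(1978)]{koenker}
Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46:33--50.

\bibitem[Polyak and Juditsky(1992)]{polyak}
Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging.
\emph{SIAM Journal on Control and Optimization}, 30:838--855.

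\bibitem[Shamir et~al.(2014)]{shamir}
Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using
an approximate Newton-type method. In \emph{ICML}.

\bibitem[Shen et~al.(2024)]{shen}
Shen, Y., Xia, D., and Zhou, W.-X. (2024). Online quantile regression. arXiv:2402.04602.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Volgushev et~al.(2019)]{volgushev}
Volgushev, S., Chao, S.-K., and Cheng, G. (2019). Distributed inference for quantile regression
processes. \emph{Annals of Statistics}, 47:1634--1662.

\bibitem[Wei et~al.(2026)]{wei}
Wei, Z., Li, J., Wang, L., and Wu, W. B. (2026). Finite-sample distribution theory and efficient
large-scale inference for online quantile regression. arXiv:2610.05869.

\bibitem[Woodworth et~al.(2020)]{woodworth}
Woodworth, B., Patel, K. K., Stich, S. U., Dai, Z., Bullins, B., McMahan, H. B., Shamir, O., and
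Srebro, N. (2020). Is local SGD better than minibatch SGD? In \emph{ICML}.

\bibitem[Zhan(2026)]{zhan}
Zhan, H. (2026). Online quantile regression for nonparametric additive models. arXiv:2604.08969.

\bibitem[Zhang and Simon(2022)]{zhangsimon}
Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online
nonparametric regression in Sobolev ellipsoids. \emph{Annals of Statistics}, 50:2848--2871.
\end{thebibliography}

\end{document}
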